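# Linear convergence of the extended supporting hyperplane algorithm with moving interior points

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended supporting hyperplane (ESH) algorithm converges to a global optimum of a bounded convex mixed-integer nonlinear programming (MINLP) problem, but its convergence theorem gives no rate. In this paper it is shown that the convergence becomes linear if interior points are moved a small fixed fraction of the way towards the boundary points found, and convex combinations of subproblem solutions are accepted as output. The modified algorithm is deterministic. Each iteration still consists of one mixed-integer linear programming (MILP) problem, one line search and one supporting hyperplane. Given a point that strictly satisfies the nonlinear constraints, and exact subproblem solutions and line searches, a tolerance $\varepsilon$ is reached in $(2p)^{O(p)}8^d\ln(R/\varepsilon)$ iterations. Here $p\ge1$ and $d$ are the numbers of integer and continuous variables, and $R$ is polynomial in the variable ranges, a Lipschitz constant and the inverse slack of the initial point. No smoothness, growth condition or tie-breaking rule is needed. With a fixed interior point, on the order of $\varepsilon^{-(d-3)/4}$ iterations can be required for odd $d\ge5$, even when these subproblems have unique solutions. It is also shown that the exponential dependence on $d$ is inherent in the proposed update.

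**Keywords** Convex MINLP · Extended supporting hyperplane (ESH) algorithm · Linear convergence · Iteration complexity · Flatness theorem

## 1 Introduction

Convex mixed-integer nonlinear programming (MINLP) problems are commonly solved by replacing the nonlinear constraints with a growing set of linear inequalities. In the extended supporting hyperplane (ESH) algorithm of Kronqvist, Lundell and Westerlund [7], which builds on Veinott's method [13], each inequality is found by a line search between a fixed interior point and the latest mixed-integer linear programming (MILP) solution. Theorems 2 and 3 of [7] state that a subsequence of the MILP solutions converges to a global optimum, and that every positive tolerance is reached in finitely many iterations. The influence of the interior point is left there as a question for future work.

The convergence theorem has since been extended to nonsmooth and generalized convex functions [3, 14]. Serrano, Schwarz and Gleixner [11] showed that ESH is Kelley's cutting plane algorithm [6] applied to a gauge function. These results are qualitative, and the underlying compactness argument yields only bounds that are polynomial in $1/\varepsilon$, with an exponent growing with the dimension. Linear rates for related continuous methods are known under additional regularity or strong convexity assumptions [12, 15], while Nemirovski's example [4, Chap. XV] shows that Kelley's method can be very slow. Logarithmic bounds for mixed-integer convex problems are known for centerpoint methods [1], but these choose their trial points freely and are not driven by MILP solutions.

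In this paper, the interior point $z$ is replaced after each line search by $(1-\theta)z+\theta b$, where $b$ is the boundary point found. The step $\theta$ is fixed and exponentially small in the dimension. For bounded convex problems with a strictly interior point, and with exact MILP solutions and line searches, the following is proven.

- With one interior point for each integer assignment, averages of the MILP solutions have constraint violations that tend to zero linearly, and objective values that never exceed the optimum (Theorem 2).
- If the interior points are organized in a tree, the number of assignments disappears from the bound. In fixed dimension, the number of iterations is then logarithmic in both the tolerance and the variable ranges (Theorem 3).
- No such bound holds for the original algorithm, so a modification is necessary. For the modified algorithm, neither the factor $\ln(1/\varepsilon)$ nor an exponential dependence on the number of continuous variables can be avoided (Theorem 4).

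Moving the interior point is an old idea, found in Zoutendijk's modified feasible directions method [16] and in the in-out algorithm of Ben-Ameur and Neto [2]. The contribution here is the rate. The tree borrows two devices from Lenstra [8]: enlarging a simplex by exchanges, and branching on lattice hyperplanes. The potential function in the proof is a modification of the dual cone volume that underlies the universal barrier [10].

The algorithm, two examples and the convergence proof are given in Sect. 2. Upper and lower bounds are compared in Sect. 3, and Sects. 4 and 5 contain remaining questions and conclusions.

## 2 The ESH algorithm with moving interior points

As in [7], the problem considered is

$$
f^*=\min\{c^Tx \mid x\in L\cap Y,\ F(x)\le 0\},\qquad F(x)=\max_{1\le m\le M}g_m(x). \tag{P-MINLP}
$$

Here $L$ is a polytope contained in a box $X\subset\mathbb R^N$. The set $Y$ consists of the points whose *integer part* $y(x)\in\mathbb R^p$, formed by $p$ given coordinates, is integral. The remaining $d=N-p$ variables are continuous. The functions $g_m:\mathbb R^N\to\mathbb R$ are convex but need not be differentiable, and the problem is assumed to be feasible.

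Let $D\ge1$ bound the diameter of $X$, and let $\Lambda$ bound the norms of the subgradients of $F$ on $X$. A point $x$ is called an *$\varepsilon$-solution* if

$$
x\in L\cap Y,\qquad F(x)\le\varepsilon,\qquad c^Tx\le f^*.
$$

This is the guarantee that the original algorithm gives on termination. It is assumed that $0\le\varepsilon<\Lambda D$, since otherwise the first MILP solution is an $\varepsilon$-solution.

### 2.1 The NLP and LP steps

These steps are unchanged. The nonlinear programming (NLP) step is assumed to give a point $x_{\rm NLP}\in L$, not necessarily in $Y$, with $F(x_{\rm NLP})\le-\rho<0$. Define

$$
\kappa=1+\Lambda D/\rho .
$$

The optional linear programming (LP) step generates valid inequalities from integer relaxations. These inequalities and $L$ define the initial polytope $\Omega_0$.

### 2.2 The MILP step

The algorithm keeps a collection of *records* $(z,\omega,\bar x)$. Each consists of an interior point, a weight and an average of MILP solutions, related by

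$$
z=\omega x_{\rm NLP}+(1-\omega)\bar x. \tag{1}
$$

A new record has $z=x_{\rm NLP}$ and $\omega=1$, and no average yet.

Fix $\theta\in(0,1)$. A record *processes* an MILP solution $x$ with $F(x)>0$ as follows. A line search finds $\lambda\in(0,1)$ such that $b=\lambda z+(1-\lambda)x$ satisfies $F(b)=0$. For any $\xi\in\partial F(b)$, the supporting hyperplane $\xi^T(\,\cdot-b)\le0$ is added to the MILP problem. With $\tau=\theta(1-\lambda)$, the record is then updated to

$$
z^+=(1-\theta)z+\theta b,\qquad \omega^+=(1-\tau)\omega,\qquad
\bar x^+=\frac{(1-\tau)(1-\omega)\bar x+\tau x}{1-\omega^+}. \tag{2}
$$

Since $z^+=(1-\tau)z+\tau x$, relation (1) is preserved. Moreover, $z^+\in L$ and $F(z^+)\le(1-\theta)F(z)<0$. In terms of the *mass* $W=1/\omega-1$, the last update reads

$$
W^+\bar x^+=W\bar x+(W^+-W)x. \tag{3}
$$

Thus $\bar x$ is a convex combination of the solutions processed by the record. Finally, $\bar x-z=\omega(\bar x-x_{\rm NLP})$ gives

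$$
F(\bar x)\le\Lambda D\,\omega. \tag{4}
$$

**Algorithm 1** The ESH algorithm with moving interior points

1. Perform the NLP step and, optionally, the LP step.
2. For $k=1,2,\dots$:
   - 2.1 Let $x^k$ be any minimizer of $c^Tx$ over $\Omega_{k-1}\cap Y$. If $F(x^k)\le\varepsilon$, return $x^k$.
   - 2.2 Select a record by Rule A or Rule B. Rule B may instead return a solution.
   - 2.3 Let the record process $x^k$, and add the hyperplane to $\Omega_{k-1}$ to obtain $\Omega_k$.
   - 2.4 If the new average satisfies $\bar x\in Y$ and $F(\bar x)\le\varepsilon$, return $\bar x$.

**Rule A** keeps one record for each integer assignment encountered, and selects the record of $y(x^k)$.

The steps $\theta$ admitted by the analysis are expressed in terms of

$$
\bar\theta_n=\frac1{3n\,7^n},\qquad n\ge2 .
$$

### 2.3 Selecting the record in a tree

Rule B lets different assignments share a record. It is defined for $p\ge1$ and $\varepsilon>0$.

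A *lattice subspace* is an affine subspace $H\subseteq\mathbb R^p$ spanned by its integer points. An *integral functional* on $H$ is a nonzero linear functional $\pi$ on $H-H$ that takes integer values on $(H-H)\cap\mathbb Z^p$. The *width* of a compact set $S\subset H$ is $w_\pi(S)=\max_{y,y'\in S}\pi(y-y')$. The following result will be used.

**Flatness theorem** [5] *There is an absolute constant $\beta_0\ge1$ with the following property. If a nonempty compact convex subset $Q$ of a lattice subspace of dimension $r\ge1$ contains no integer point, then $w_\pi(Q)\le\beta_0r^2$ for some integral functional $\pi$.*

Put

$$
\chi=\lceil16\beta_0p^3\rceil,\qquad \zeta=\frac1{16p^2D^p}.
$$

A record is *ripe* if $\omega\le\varepsilon/(\Lambda D)$. A ripe record remains ripe, and by (4) its average satisfies $F(\bar x)\le\varepsilon$.

**Rule B** maintains a tree whose nodes are lattice subspaces, created when first needed. Each MILP solution enters at the root $\mathbb R^p$. A node of dimension $0$ has one record, which processes every solution reaching the node. A node $H$ of dimension $r\ge1$ has $2r$ records, labelled $(i,\pm)$ for $i=1,\dots,r$, and an initially empty set $S$. It treats a solution $x$ with $y=y(x)\in H$ by the first applicable case below.

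**B1.** If some record of the node is not ripe, the first such record processes $x$. When the last record becomes ripe, its average is *stored*, and $q$ denotes the integer part of this average. An orthogonal basis $e_1,\dots,e_r$ of $H-H$, with vectors of length $\zeta$, is then chosen. Coordinates on $H$ are defined by $y'=q+\sum_it_i(y')e_i$.

**B2.** If $\pm t_i(y)>4$ for some $i$ and some sign, one corresponding record $(i,\pm)$ processes $x$.

**B3.** Otherwise $y$ is added to $S$. A new integral functional $\pi$, minimizing $w_\pi(S)$, is chosen if the node has no functional yet, if the affine hull of $S$ has just grown, or if $w_\pi(S)>2p\chi$ for the current functional.

- If a new functional is chosen and its width exceeds $\chi$, the algorithm returns a convex combination of the node's stored points that belongs to $Y$. Its existence is shown in Theorem 1.
- Otherwise $x$ is passed to the child $\{y'\in H\mid\pi(y'-y)=0\}$, which is a lattice subspace of dimension $r-1$.

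After the basis is created, and after each use of B2, the node performs *exchanges*. As long as one of its records has $|t_i(y(\bar x))|\ge2$ for some $i$, this average $\bar x$ is stored and $e_i$ is replaced by $y(\bar x)-q$. Stored points are never discarded.

The lattice computations take place in dimension at most $p$ and do not involve the constraint functions. They are not counted as iterations.

### 2.4 Example 1

This example shows that interior points have to approach the boundary. It uses many almost active constraints around a sphere, as in Nemirovski's example. Ties are avoided by letting the hyperplane generated for one value of a binary variable steer the next solution for the other value.

Let $d=2s+1$ with $s\ge2$, let $0<\varrho\le1$ and $0<\varepsilon\le\varrho/52$, and put $\delta=13\varepsilon/\varrho\le1/4$. Choose unit vectors $u_1,\dots,u_J\in\mathbb R^s$ with $u_i^Tu_j\le1-\delta$ for $i\ne j$. Taking their first $s-1$ coordinates from a grid of mesh $\sqrt{2\delta}$ in $[0,s^{-1/2}]^{s-1}$ gives

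$$
J\ge(2s\delta)^{-(s-1)/2}\ge\Big(\frac{\varrho}{13d\varepsilon}\Big)^{(d-3)/4}. \tag{5}
$$

Put $u_{J+1}=u_1$, $P=\operatorname{conv}\{0,u_1,\dots,u_J\}$ and

$$
\eta_k=\varepsilon(\delta/10)^{J+2-k},\qquad \sigma_k(v)=3\eta_{k-2}+\eta_k(1-u_k^Tv).
$$

For $1\le k\le J+1$ and $v\in P$, one has $3\eta_{k-2}\le\sigma_k(v)\le3\eta_k<\varepsilon$. The lower bound is attained only at $v=u_k$.

The variables are $(h,v^0,v^1)\in[-1,1]^d$ and $y\in\{0,1\}$, and the objective is $h$. Write $y^1=y$ and $y^0=1-y$, and read superscripts modulo $2$. The polytope $L$ is the convex hull of the point $o=(-\frac14,0,0,\frac12)$ and the sets

$$
L^0=\{(h,v,0,0)\mid v\in P,\ 3\eta_0\le h\le1\},\qquad
L^1=\{(h,0,v,1)\mid v\in P,\ \sigma_1(v)\le h\le1\}.
$$

The function $F$ is the maximum of $2\varepsilon-y^0-h$, of $2\varepsilon-y^1-h$, and of

$$
g_k=u_k^Tv^k-(1-\delta)y^k+(3\eta_{k-1}+\eta_{k+1})y^{k+1}-\eta_{k+1}u_{k+1}^Tv^{k+1}-h,\qquad k=1,\dots,J.
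$$

Thus $g_k=u_k^Tv-1+\delta-h$ on $L^k$, and $g_k=\sigma_{k+1}(v)-h$ on $L^{k+1}$. One can take $\Lambda=2$ and $D=2\sqrt{d+1}$. Since $F(1,0,0,\frac12)\le-1$, minimizing $F$ over $L$ gives $\rho=1$. The LP step ends at once, because its unique solution $o$ has $F(o)<0$.

*Claim.* As long as $k\le J$ and all line searches start from points $z\in L$ with $F(z)\le-\varrho$, the $k$th MILP problem has the unique solution $x^k\in L^k$ given by $v=u_k$ and $h=3\eta_{k-2}$. The hyperplane generated is $g_k\le0$.

Suppose that $g_1,\dots,g_{k-1}$ have been generated. On $L^k$ the inequality $h\ge\sigma_k(v)$ is present, so $x^k$ is the unique minimizer there if it is feasible. It is feasible because $u_j^Tu_k\le1-\delta$ for $j<k$, because $\sigma_j\le3\eta_{k-2}$ for $j\le k-2$, and because $\eta_0\le\eta_{k-2}$ for even $k$.

On $L^{k+1}$ the objective is larger. For $k=1$ this follows from $\eta_0>\eta_{-1}$. For $k\ge2$, put $t=1-u_{k-1}^Tv$. The inequalities present imply $h\ge\delta-t$ and $h\ge\eta_{k-1}t$, and hence $h\ge\eta_{k-1}\delta/2=5\eta_{k-2}$.

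The line search first meets the affine constraint $g$ with the largest ratio $g(x^k)/(-g(z))$. Since $g_k(x^k)\ge\delta/2$ and $-g_k\le3$ on $L$, the ratio of $g_k$ is at least $\delta/6$. Every other constraint is at most $2\varepsilon$ at $x^k$, so its ratio is at most $2\varepsilon/\varrho<\delta/6$. This proves the claim.

All these solutions have $h<\varepsilon$, and every point of $L\cap Y$ with $h<\varepsilon$ has $F>\varepsilon$. Hence no convex combination of them is an $\varepsilon$-solution.

### 2.5 Example 2

This example shows that interior points must not move too fast. Let $\theta\in(0,1)$ and $\alpha=1-\theta/6$. Let $J$ be the smallest even integer with $J\ge1+23/\theta$, so that $\alpha^{J-1}\le1/40$.

In some dimension $s=O(\ln(2/\theta))$ there is a $J$-periodic sequence of nonnegative unit vectors $u_k\in\mathbb R^s$ with

$$
u_k^Tu_{k+1}=0,\qquad u_j^Tu_k\le1/20\quad\text{if }j\not\equiv k\pmod J.
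$$

Indeed, take $J$ random words of length $\lceil625\ln J\rceil$ over $100$ letters. By Hoeffding's inequality and a union bound, with positive probability no two agree in more than $1/20$ of the positions. Use their normalized indicator vectors, placing even and odd indices in disjoint coordinate blocks.

The variables are $x_1\in[-1,1]$, $(x_2,v)\in[-25/\theta,25/\theta]^{1+s}$, and one integer variable fixed at zero. The objective is $x_1$, $L=X$, and the LP step is omitted. Put $\gamma=(1-\alpha^3)/\theta\le\frac12$ and $\mu=(6-\gamma)/\alpha^2\le9$. For an arbitrary $K$, let $F$ be the maximum of $-x_1$ and the functions $-\alpha^{3j}a_j$, $0\le j<K$, where

$$
a_j(x)=10-6\alpha^{-j}x_1+\alpha^{-3j}x_2-\mu\theta\alpha^{-2j}u_{j+1}^Tv .
$$

One can take $\Lambda=11$. Define

$$
z_k=(\alpha^k,\alpha^{3k},\alpha^{2k}u_k),\qquad b_k=z_k+\frac{z_{k+1}-z_k}\theta,\qquad x^{k+1}=z_k+6(1+\alpha^{-k})(b_k-z_k).
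$$

Write $r=\alpha^{k-j}$ and $\varphi=u_{j+1}^Tu_{k+1}$. Substitution gives $a_k(b_k)=0$ and

$$
\begin{aligned}
a_j(z_k)&\ge10-6r+r^3-9r^2u_{j+1}^Tu_k\ \ge\ 1+r^3/4-9r^2u_{j+1}^Tu_k,\\
a_j(b_k)&\ge10-5r+r^3/2-9\varphi r^2\ \ge\ 1+r^3/4-9\varphi r^2,\\
a_j(b_k)-a_j(z_k)&\ge r-r^3/2-9\varphi r^2 .
\end{aligned}
$$

Note that $1+r^3/4\ge3r^2/4$. For $k=0$, either $u_{j+1}^Tu_0\le1/20$ or $r\ge40$. The first line therefore gives $a_j(z_0)\ge r^3/40$, so $F(z_0)\le-1/40$. For $j\ne k$, either $\varphi\le1/20$ or $r\notin(1/40,40)$. Hence the second line is positive for $j\ne k$, and the third is positive for $j<k$.

Take $x_{\rm NLP}=z_0$ and argue by induction on $k<K$. The point $x^{k+1}$ lies in $X$, satisfies $a_j\ge0$ for $j<k$, and has first coordinate $-1$. It is therefore an optimal MILP solution. The line search from $z_k$ ends at $b_k$, where only $a_k$ is active, and update (2) gives $z_{k+1}$.

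Every convex combination of these solutions has $F\ge1$. For $0<\varepsilon<1$, both rules thus use a single record and can run for $K$ iterations without stopping. The dimension, $\Lambda$, $D$ and $\rho$ do not depend on $K$.

### 2.6 Proof of convergence

It is first verified that the output is correct.

**Theorem 1** *If Algorithm 1 stops, under either rule, then it returns an $\varepsilon$-solution.*

*Proof* The hyperplanes are valid for the feasible set. Hence all MILP solutions, and all their convex combinations, lie in $L$ and have objective value at most $f^*$. This settles Steps 2.1 and 2.4.

Suppose that the algorithm stops in B3 at a node $H$ of dimension $r$. Let $Q$ be the convex hull of the integer parts of the node's stored points. All stored points satisfy $F\le\varepsilon$, so it suffices to show that $Q$ contains an integer point.

The set $S$ affinely spans $H$, since otherwise some integral functional would give it width zero. Choose linearly independent $u_1,\dots,u_r\in S-S$. Their Gram determinant is a positive integer and their lengths are at most $D$. Each is therefore at distance at least $D^{1-r}$ from the span of the others, so the dual basis has norms at most $D^{r-1}$. Consequently, every integral functional satisfies $\|\pi\|\le pD^pw_\pi(S)$.

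Each point of $S$ had coordinates in $[-4,4]$ in the basis used when it was added. Every vector that has ever been in the basis has length $\zeta$ or belongs to $Q-Q$. Thus

$$
w_\pi(S)\le8p\big(w_\pi(Q)+\zeta\|\pi\|\big)\le8p\,w_\pi(Q)+\tfrac12w_\pi(S).
$$

It follows that $w_\pi(Q)>\chi/(16p)\ge\beta_0r^2$ for every integral functional. By the flatness theorem, $Q$ contains an integer point. $\square$

The rates rest on Lemmas 1 and 2. They show that the weight of a record decreases geometrically, whichever MILP solutions the record receives.

**Lemma 1** *Let $K\ge1$, and let $w_0,\dots,w_K$ and $v_0,\dots,v_{K-1}$ belong to a real vector space of dimension at most $n$, where $n\ge2$. Suppose that*

$$
w_{k+1}=(1-\theta_k)w_k+\theta_kv_k,\qquad 0<\theta_k\le\bar\theta_n .
$$

*Let $a_0,\dots,a_{K-1}$ be linear functionals such that*

*(i) $a_j(w_0)>0$ and $a_j(v_k)\ge0$ for all $j,k$;*

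*(ii) $a_k(v_k)=0$ for all $k$;*

*(iii) $a_j(v_k)\ge a_j(w_k)$ for $j<k$.*

*Then*

$$
G:=\max_j\frac{a_j(w_K)}{a_j(w_0)}\ \ge\ \frac12\prod_{k=0}^{K-1}(1+\theta_k).
$$

*Proof* Let $A_k$ be the convex cone generated by $a_0,\dots,a_{k-1}$, with $A_0=\{0\}$, and put $A=A_K$. Volumes are taken in the span of $A$, which has dimension $\nu$ with $1\le\nu\le n$. By (i), $a_j(w_k)>0$ for all $j$ and $k$. For $a\in A$ define

$$
h_k(a)=a(w_k)+\max\{a'(w_k)\mid a'\in A_k,\ a-a'\in A\},
$$

and let $V_k=\{a\in A\mid h_k(a)\le1\}$. The function $h_k$ is piecewise linear and positively homogeneous, and $a(w_k)\le h_k(a)\le2a(w_k)$. Hence $V_k$ has finite positive volume.

Fix $k$, and write $t=\theta_k\le1/294$ and $\hat a=a_k/a_k(w_k)$. For $a\in A$ and $s\ge0$,

$$
h_{k+1}(a)\ge(1-t)h_k(a)+t\,a(v_k), \tag{6}
$$

$$
h_k(a)\le a(w_k)+a(v_k), \tag{7}
$$

$$
h_{k+1}(a+s\hat a)\ge2s(1-t). \tag{8}
$$

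To see this, let $a'$ attain the maximum in $h_k(a)$. It is also admissible for $h_{k+1}(a)$, and $a'(w_{k+1})\ge(1-t)a'(w_k)$, which gives (6). By (iii) and (i), $a'(w_k)\le a'(v_k)\le a(v_k)$, which gives (7). For (8), use the admissible functional $s\hat a\in A_{k+1}$, and note that $\hat a(w_{k+1})=1-t$ by (ii).

Split $V_{k+1}$ into

$$
U=\{a\in V_{k+1}\mid a(v_k)>2h_{k+1}(a)\},\qquad U'=V_{k+1}\setminus U,
$$

and consider the three sets

$$
(1+t)U,\qquad(1-t)U',\qquad\tfrac17U'+\tfrac{11}{20}\hat a .
$$

All three are contained in $V_k$. For $a\in U$, inequality (6) gives $h_k(a)\le(1-2t)/(1-t)\le1/(1+t)$. For $a\in U'$, it gives $a(w_k)\le h_k(a)\le1/(1-t)$. In the latter case also $a(v_k)\le2$, so (7) and (ii) yield

$$
h_k\big(\tfrac17a+\tfrac{11}{20}\hat a\big)\le\frac17\Big(\frac1{1-t}+2\Big)+\frac{11}{20}<1 .
$$

The three sets are also disjoint. The first two are separated by the homogeneous inequality defining $U$. On both of them $h_{k+1}\le1+t$, whereas (8) gives $h_{k+1}\ge\frac{11}{10}(1-t)>1+t$ on the third. Therefore

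$$
\operatorname{vol}V_k\ge(1+t)^\nu\operatorname{vol}U+\big((1-t)^\nu+7^{-\nu}\big)\operatorname{vol}U'\ge(1+t)^\nu\operatorname{vol}V_{k+1},
$$

where the last step uses $(1+t)^\nu-(1-t)^\nu\le2\nu t\,e^{\nu t}\le3\nu t\le7^{-\nu}$.

Finally, $h_K(a)\le2G\,a(w_0)=2G\,h_0(a)$ on $A$, so $V_K$ contains $V_0/(2G)$. Hence

$$
(2G)^{-\nu}\operatorname{vol}V_0\le\operatorname{vol}V_K\le\operatorname{vol}V_0\prod_k(1+\theta_k)^{-\nu},
$$

and the claim follows. $\square$

**Lemma 2** *Suppose that a record has processed $K$ solutions. If the vectors $(1,x)$ formed from these solutions and from $x_{\rm NLP}$ span a space of dimension at most $n$, and $\theta\le\bar\theta_n$, then*

$$
\omega^2\le2\kappa(1+\theta)^{-K}.
$$

*Proof* The case $K=0$ is trivial. Otherwise index the quantities of Sect. 2.2 by $k=0,\dots,K-1$, counting only the steps of this record. Define

$$
w_k=\frac{(1,z_k)}{\omega_k},\qquad v_k=\frac{(1,b_k)}{\lambda_k\omega_k},\qquad\theta_k=\frac{\theta\lambda_k}{1-\tau_k},\qquad a_j(s,x)=\xi_j^T(sb_j-x),
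$$

with $w_K$ given by the same formula. From (2),

$$
v_k-w_k=\frac{1-\lambda_k}{\lambda_k\omega_k}(1,x_k),\qquad
w_{k+1}-w_k=\frac{\tau_k}{\omega_{k+1}}(1,x_k)=\theta_k(v_k-w_k).
$$

Since $\lambda_k\le1-\tau_k\le1$, one has $\theta\lambda_k\le\theta_k\le\theta$.

The subgradient inequality gives $a_j(1,x)\ge-F(x)$. Hence $a_j(w_0)\ge\rho$ and $a_j(v_k)\ge0$, which is (i). Condition (ii) is immediate. For $j<k$, the MILP solution $x_k$ satisfies the $j$th hyperplane, so $a_j(1,x_k)\ge0$, which is (iii).

Furthermore, $a_j(1,z_K)\le a_j(w_0)+\Lambda D\le\kappa\,a_j(w_0)$. Lemma 1 and update (2) now give, respectively,

$$
\frac{2\kappa}{\omega_K}\ge\prod_k(1+\theta\lambda_k),\qquad
\frac1{\omega_K}=\prod_k\frac1{1-\tau_k}\ge\prod_k\big(1+\theta(1-\lambda_k)\big).
$$

Multiplying the two inequalities yields $2\kappa/\omega_K^2\ge(1+\theta)^K$. $\square$

The convergence result can now be stated. Let $n_Y$ be the number of integer assignments occurring in $L\cap Y$. Let $\hat x^k$ be the average of a record with the smallest weight after $k$ iterations.

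**Theorem 2** *Let Algorithm 1 use Rule A with $\theta\le\bar\theta_{d+2}$.*

*(a) If $\varepsilon=0$, then either the algorithm stops at a global optimum, or for all $k\ge1$*

$$
\hat x^k\in L\cap Y,\qquad c^T\hat x^k\le c^Tx^k\le f^*,\qquad
F(\hat x^k)\le\varepsilon_k:=\Lambda D\sqrt{2\kappa}\,(1+\theta)^{-k/(2n_Y)} .
$$

*In the second case, every accumulation point of $(\hat x^k)$ is a global optimum, and $c^Tx^k\to f^*$.*

*(b) In that case, suppose also that every feasible integer assignment is the integer part of a point of $L$ with $F\le-\sigma<0$. Then $f^*-c^Tx^k\le\|c\|D\varepsilon_k/\sigma$ for all large $k$.*

*(c) If $\varepsilon>0$, the algorithm stops within $n_Y\lceil\ln(2\kappa\Lambda^2D^2/\varepsilon^2)/\ln(1+\theta)\rceil$ iterations.*

*Proof* The solutions processed by one record have the same integer part. Their average therefore lies in $L\cap Y$, and Lemma 2 applies with $n=d+2$. After $k$ iterations, some record has processed at least $k/n_Y$ solutions. Together with (4), this gives $F(\hat x^k)\le\varepsilon_k$ and also (c).

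The MILP values are nondecreasing and at most $f^*$, which gives the objective inequalities in (a). Every accumulation point of $(\hat x^k)$ is thus feasible with value at most $f^*$, and hence optimal. Such a point exists by compactness, so $c^Tx^k\to f^*$.

For (b), note that there are finitely many infeasible assignments, and that $F$ has a positive minimum on the part of $L$ belonging to each. For large $k$, the assignment $y(\hat x^k)$ is therefore feasible and $t=\varepsilon_k/\sigma\le1$. Choose $x'\in L$ with this integer part and $F(x')\le-\sigma$. Then $(1-t)\hat x^k+tx'$ is feasible, so $f^*\le c^Tx^k+t\|c\|D$. $\square$

To remove the factor $n_Y$, two more lemmas are needed. The first bounds the work of one record under Rule B. The second shows that the size of the tree is bounded independently of $D$ and $\varepsilon$.

**Lemma 3** *Let Rule B be used with $\theta\le\bar\theta_{N+1}$, and put $E=p\log_2(D/\zeta)$. Then every record processes at most*

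$$
K_B=\frac{\ln(2\kappa)+2\ln\big(2\cdot4^{E+1}\Lambda D/\varepsilon\big)}{\ln(1+\theta)}
$$

*solutions.*

*Proof* By Lemma 2 with $n=N+1$, it suffices to show that $1/\omega\le2\cdot4^{E+1}\Lambda D/\varepsilon$ at all times.

One step multiplies $1/\omega$ by at most $1/(1-\theta)\le4/3$. In B1 only unripe records are used. The same holds at nodes of dimension $0$, where a ripe record causes termination in Step 2.4. These steps therefore leave $1/\omega\le2\Lambda D/\varepsilon$.

Consider next a node of dimension $r\ge1$. The volume of the parallelepiped spanned by its basis starts at $\zeta^r$, at least doubles in each exchange, and never exceeds $D^r$. There are thus at most $E$ exchanges, and at most $E+1$ periods with a fixed basis.

Suppose that the record $(i,\pm)$ is used in B2 during such a period. Let $W$ and $W'$ be its masses just before its first and its last use in the period. At both moments $|t_i(y(\bar x))|<2$, because no exchange is pending. The solutions processed in between satisfy $\pm t_i>4$. Hence (3) gives

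$$
2W'>-2W+4(W'-W),
$$

that is, $W'<3W$. Including the last use, $1/\omega=W+1$ grows by a factor of at most $3\cdot\frac43=4$ in each period. $\square$

**Lemma 4** *Under Rule B, every node has at most*

$$
B_p=p\big(2+p\log_2(p\chi)\big)(2p\chi+1)
$$

*children.*

*Proof* While a functional is in use, $w_\pi(S)\le2p\chi$, so it produces at most $2p\chi+1$ children. It remains to count the functionals.

Before $S$ spans $H$, the minimal width is zero, and the functional changes only when the affine hull grows. This accounts for at most $r\le p$ functionals.

When $S$ first spans $H$, fix linearly independent $u_1,\dots,u_r\in S-S$. Let $\pi_1,\dots,\pi_m$ be functionals used successively from then on. Each has width at most $\chi$ when chosen. Identify $\pi_j$ with the nonzero integer vector $(\pi_j(u_1),\dots,\pi_j(u_r))\in[-\chi,\chi]^r$. For $i<m$, the replacement of $\pi_i$ provides a difference $u$ of two points of $S$ such that

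$$
|\pi_i(u)|>2p\chi,\qquad|\pi_j(u)|\le\chi\quad\text{for all }j>i. \tag{9}
$$

Insert the vectors as columns of a matrix in the reverse order $\pi_m,\dots,\pi_1$. At a stage with rank $s$, let $\Delta$ be the largest absolute value of an $s\times s$ minor. Then $1\le\Delta\le(p\chi)^p$.

If inserting $\pi_i$ does not increase the rank, write $\pi_i$ as a linear combination of $s$ columns attaining $\Delta$. By (9), some coefficient has absolute value greater than $2$. Substituting $\pi_i$ for that column shows that $\Delta$ more than doubles. Each rank therefore occurs at no more than $1+p\log_2(p\chi)$ stages, and $m\le p(1+p\log_2(p\chi))$. $\square$

**Theorem 3** *There is an absolute constant $\beta_1$ such that, for $p\ge1$, $0<\varepsilon<\Lambda D$ and $\theta\le\bar\theta_{N+1}$, Algorithm 1 with Rule B returns an $\varepsilon$-solution within*

$$
(2p)^{\beta_1p}\,\frac1\theta\,\ln\frac{2\kappa\Lambda D^2}{\varepsilon}
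$$

*iterations. This holds for every choice of optimal MILP solutions and subgradients. For $\theta=\bar\theta_{N+1}$, the bound is at most $(2p)^{O(p)}8^d\ln(R/\varepsilon)$ with $R=2\kappa\Lambda D^2$.*

*Proof* The tree has depth at most $p$. By Lemma 4 it has at most $(1+B_p)^p$ nodes, each with at most $2p$ records. In every iteration, except possibly the last, exactly one record processes a solution. By Lemma 3, the algorithm therefore stops within $1+2p(1+B_p)^pK_B$ iterations, and by Theorem 1 it returns an $\varepsilon$-solution.

The number $B_p$ is bounded by a polynomial in $p$, and $E=O(p^2\ln(2D))$. Since $\ln(1+\theta)\ge\theta/2$ and $\Lambda D/\varepsilon>1$, it follows that $K_B=O(p^2\theta^{-1}\ln(R/\varepsilon))$. Finally, $1/\bar\theta_{N+1}=O(8^{p+d})$. $\square$

**Remark 1** Suppose that only a point of $L$ with $F\le0$ is available. Following [7, Remark 1], the algorithm can be applied to $F-\varepsilon/2$ with tolerance $\varepsilon/2$. Then $\rho=\varepsilon/2$, and the output is an $\varepsilon$-solution of the original problem. Since $\kappa$ appears only inside the logarithm, the bounds of Theorems 2(c) and 3 remain logarithmic in $1/\varepsilon$.

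**Remark 2** The rates concern convex combinations of MILP solutions. However, the proofs allow any additional valid inequalities. If the original hyperplane from $x_{\rm NLP}$ is also generated, at the cost of a second line search, the conclusion of [7] about the MILP solutions themselves is retained. Indeed, $x^j$ violates this hyperplane by at least $\lambda\rho$, while $F(x^j)\le\lambda\Lambda D$. All later solutions are thus at distance at least $\rho F(x^j)/(\Lambda^2D)$ from $x^j$. Every accumulation point is therefore feasible, and hence optimal.

### 2.7 Instances with a nonlinear objective function

Lemmas 1–4 do not involve the objective. Apart from Theorem 2(b), the proofs use only that it is continuous and has convex level sets. Theorems 1, 2(a), 2(c) and 3 therefore remain true when a convex quadratic objective is passed directly to the subsolver. Other convex objectives can be moved into the constraints with one additional bounded variable.

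## 3 Worst-case comparisons

The two examples show how far the upper bounds can be improved.

**Theorem 4** *The following statements hold already for affine functions $g_m$.*

*(a) Let $d\ge5$ be odd and $0<\varepsilon\le1/52$. There is an instance with one binary variable, $\Lambda=2$, $\rho=1$ and $D=2\sqrt{d+1}$ on which the original ESH algorithm solves at least $(13d\varepsilon)^{-(d-3)/4}$ MILP problems, each with a unique solution, without stopping.*

*(b) Let $d\ge5$ be odd and $\theta\le1/2$. For all sufficiently small $\varepsilon>0$, there is an instance with the same parameters on which Algorithm 1 needs at least $\ln(1/\varepsilon)/(4\theta)$ iterations under either rule.*

*(c) There is an absolute constant $\beta_2>0$ with the following property. If $d$ is large, $\theta\ge2^{-\beta_2d}$ and $0<\varepsilon<1$, then the number of iterations of Algorithm 1, without the LP step and with arbitrary optimal MILP solutions, has no bound in terms of $N,\theta,\Lambda,D,\rho$ and $\varepsilon$.*

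*Proof* Part (a) is Example 1 with $\varrho=1$.

For (b), use Example 1 with $\varrho=\sqrt\varepsilon$. In iteration $k$, every interior point satisfies $F(z)\le-(1-\theta)^k\le-e^{-2\theta k}$. This is at most $-\varrho$ as long as $k\le\ln(1/\varepsilon)/(4\theta)$. By (5), $J$ exceeds this number when $\varepsilon$ is small.

Part (c) is Example 2, which uses $O(\ln(2/\theta))$ continuous variables and can be padded with fixed ones. $\square$

The results are collected in Table 1. By parts (b) and (c), the factor $8^d$ in Theorem 3 cannot be replaced by $2^{o(d)}$ through any choice of $\theta$ depending only on the dimensions.

**Table 1** Worst-case numbers of iterations for fixed $p$, $d$, $\Lambda$ and $\rho$, with the largest steps allowed in Theorems 2 and 3

| Interior point | Iterations |
|---|---|
| Fixed, as in [7] (odd $d\ge5$) | $\Omega(\varepsilon^{-(d-3)/4})$ |
| Moving, Rule A | $O(n_Y\ln(D/\varepsilon))$ |
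| Moving, Rule B | $O(\ln(D/\varepsilon))$ |

## 4 Future work

The results are worst-case iteration bounds, and no numerical tests have been made. The steps $\bar\theta_n$ are very small. Example 2 shows that much larger fixed steps are unsafe in general, but they may work on typical instances, and an adaptive step could be tested in a solver such as SHOT [9]. It would also be useful to allow inexact line searches, and to reduce the factor $(2p)^{O(p)}$ to $2^{O(p)}$ while keeping a single logarithm.

## 5 Conclusions

The choice of interior point determines the worst-case order of convergence of the ESH algorithm. With a fixed point, the number of iterations can grow as a power of $1/\varepsilon$ whose exponent increases with the dimension. With a sufficiently damped update, and with convex combinations of MILP solutions as output, convergence is linear under the assumptions of the original theorem, and differentiability is not needed. When the interior points are shared through a tree of lattice subspaces, the number of iterations in fixed dimension is also logarithmic in the ranges of the integer variables.
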